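# STOCHASTIC APPROXIMATION ATTAINS THE MINIMAX BUDGET-DEPENDENT RATE ON WELL-CONDITIONED CONVEX MODEL CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The root of a function $h$, such as the gradient of a performance measure, is to be located by simulation within a given expected budget. A convergence rate for stochastic approximation (SA) with a chosen gradient estimator leaves open whether some other algorithm does better. We settle this question for every class of simulation models that is closed under mixing and on which $h$ satisfies uniform linear growth and stability bounds about its root. The simulator may offer any countable set of commands with finite-precision responses. Competing algorithms may start, interrupt, and revisit any number of runs.

The minimax mean square error equals the square of a two-point modulus, up to a factor of order $r^2\Lambda^4$, where $r$ is the dimension and $\Lambda$ is the condition number. It is attained up to the same factor, for all budgets at once, by a Robbins–Monro recursion with gain $1/n$ that uses at most one fresh run per iteration. The factor $r^2$ in the comparison with the modulus is sharp. If $h$ is strongly monotone and Lipschitz, and the worst case also ranges over known linear costs, the optimal order is reached by gradient estimators under any polynomial growth of the budget per iteration, even with the optimum on the boundary. The estimators depend on the class and are obtained by duality. Only simulator time is charged.

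**Key words.** stochastic optimization, stochastic approximation, computational budget, gradient estimate, minimax rate, modulus of continuity

**AMS subject classifications.** 62L20, 62C20, 65C05, 90C15

## 1. Introduction, Motivation, and Examples

Let a stochastic system depend on a parameter $\theta$ in a compact set $G\subset\mathbb R^r$. We want to find the root $\theta^*$ of a function $h:G\to\mathbb R^r$ that is accessible only through simulation. In optimization, $h$ is the gradient of an expected cost $\alpha$. The standard method is the SA recursion

$$\theta_{n+1}=\theta_n-a_n\psi_n, \tag{1.1}$$

where computing $\psi_n$ takes a time $T_n$ that may be random and correlated with $\psi_n$. Write $C_n=\sum_{i\le n}T_i$. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm.

L'Ecuyer and Yin [14] study the mean square error (MSE) of (1.1) as a function of $E[C_n]$. Suppose that $\psi_n$ estimates $h(\theta_n)$ with bias $O(n^{-\beta})$ and variance $O(n^{-\delta})$, that $E[T_n]$ grows like $n^p$, and that $a_n=1/n$. Their bound is then

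$$E\|\theta_n-\theta^*\|^2=O\big((E[C_n])^{-\eta}\big),\qquad \eta=\frac{\min\{2\beta,\,1+\delta\}}{p+1}. \tag{1.2}$$

They maximize $\eta$ for a list of estimators, and find in many cases that every $p\ge0$ gives the same value.

Such an analysis finds the best use of a given estimator within (1.1). It does not find the best use of the simulator. One could store sample paths and evaluate them again at new parameter values. One could also keep many unfinished runs, compare them, and extend those that look most informative, or fit a global model to everything observed. We ask for the best rate over all these methods, and whether SA reaches it.

We answer both questions for classes of models that are closed under mixing and satisfy the conditioning assumption (A2) below. Let $R(C)$ be the minimax MSE over all algorithms with expected budget $C$. Let $\omega(C)$ be the largest distance between the roots of two models for which a single run yields information at a rate of at most $1/C$ per unit of time. We prove that

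$$\tfrac1{24}\,\omega(C)^2\ \le\ R(C)\ \le\ K r^2\Lambda^4\,\omega(C)^2, \tag{1.3}$$

where $K$ is an absolute constant. The upper bound is attained by (1.1) with $a_n=1/n$ and $E[C_n]\le3n$. Each iteration uses at most one new run and then discards it. No particular form, polynomial or otherwise, is assumed for $\omega$.

Optimality of SA has usually been established one oracle at a time. See Nemirovski and Yudin [15] for noisy gradients, Chen [5] and Polyak and Tsybakov [16] for noisy function values, and Cao, Hu, Hu, and Wang [3] for coupled pairs of values. Hu, Prashanth, György, and Szepesvári [11] treat oracles with a prescribed bias–variance trade-off. Glynn and Whitt [10] give a general framework for comparing simulation estimators at equal cost. Randomized and multilevel constructions [6, 19] show that changing the estimator can change the exponent.

The closest general results come from statistics. Donoho and Liu [7], Juditsky and Nemirovski [12], and Polyanskiy and Wu [18] show that two-point bounds are tight for affine functionals on convex classes. There the experiment is fixed in advance. Here the algorithm designs the experiment, its cost depends on the unknown model, and the root is a nonlinear, vector-valued functional. Chatterjee, Duchi, Lafferty, and Zhu [4] use a two-point modulus for convex optimization with noisy subgradients.

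Two further ideas are borrowed. Ben-David and Blais [2] use ratios of statistical distance to cost in query complexity, and Bassilakis et al. [1] study when access to many samples helps to test between two distributions. Our information rate is a ratio of this kind, and our lower bound uses the embedding device familiar from that field. Choosing an estimator through a one-step minimax problem is the "exploration by optimization" of Lattimore and György [13]. Foster, Rakhlin, Sekhari, and Sridharan [9] apply it to general convex model classes, using exponential weights and rounds of fixed cost, with a loss that includes the logarithm of the number of decisions. The main new step here is Lemma A.4. It shows that correlations with the coordinates of the root already carry enough information, so that a Euclidean recursion in $\mathbb R^r$ suffices and no logarithm is lost.

EXAMPLE 1.1. A run is a random function $X(\cdot)$ with mean $\alpha(\cdot)$, and one unit of time buys one value of it. Evaluating the same run at two points gives a finite difference with common random numbers. A general algorithm may return to that run as often as it likes. Bounds on the moments of the increments of $X$ and on the derivatives of $\alpha$ are preserved when two models are mixed. □

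EXAMPLE 1.2. A run of length $t$ yields an estimate of a steady-state gradient. Its bias falls with $t$, while its second moment may grow, as happens with likelihood ratio estimators. The algorithm may decide how far to extend one run after looking at the others. □

EXAMPLE 1.3. A run, such as a regenerative cycle, ends at a random time. Long runs may give the largest outputs, and the mean duration may be infinite. The algorithm must then decide when to abandon a run. □

Section 2 defines the simulator, the algorithms, and the modulus. Section 3 gives the lower bound. Section 4 contains the main theorem, followed by a version for gradient estimators that is a converse to (1.2). Section 5 returns to the examples, and Section 6 discusses the scope of the results. The proofs are in Appendix 1, and the calculations for the examples are in Appendix 2.

## 2. Model Assumptions and the Information Rate

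The simulator accepts *commands* from a countable set. Each command has finitely many possible *responses* and takes one unit of time. A command may specify a rational parameter value and a grid on which to report the output, so arbitrary precision is available. A long simulation is a sequence of commands to continue.

A *history* of a run is a finite sequence $x=(a_1,y_1,\dots,a_k,y_k)$ of commands and responses. A *law* assigns to each history the probability $P(x)$ of obtaining these responses to these commands. Thus $P(x)\ge0$, $P(\emptyset)=1$, and $\sum_yP(x,a,y)=P(x)$ for every command $a$.

A *model*, also denoted by $P$, is a law together with a function $h_P:G\to\mathbb R^r$. In the mixture $(1-t)P+tQ$, both components are averaged. Equivalently, a hidden coin selects $P$ or $Q$ at the start of each run.

The true model belongs to a known class $\mathcal P$, about which we assume the following.

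**(A1)** The class $\mathcal P$ is nonempty, convex, and closed in the topology of pointwise convergence of $P(x)$ and $h_P(\theta)$. There is an $M<\infty$ such that $\|h_P(\theta)\|\le M$ for all $P$ and $\theta$.

**(A2)** There are constants $0<\lambda\le L$ such that each $P\in\mathcal P$ has a point $\theta_P\in G$ with

$$(\theta-\theta_P)'h_P(\theta)\ge\lambda\|\theta-\theta_P\|^2,\qquad \|h_P(\theta)\|\le L\|\theta-\theta_P\|\qquad(\theta\in G).$$

We put $\Lambda=L/\lambda$.

By Tychonoff's theorem, $\mathcal P$ is compact. Under (A2), $\theta_P$ is the unique root of $h_P$. The map $P\mapsto\theta_P$ has a closed graph and compact range, so it is continuous.

An *algorithm* has access to independent runs with law $P$, numbered in the order in which it opens them. At each step it uses everything observed so far, and private randomization, either to send a command to an old or new run or to stop with an output $Z$. Its cost $T$ is the number of commands sent. Define

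$$R(C)=\inf\ \sup_{P\in\mathcal P}E_P\|Z-\theta_P\|^2,$$

where the infimum is over all algorithms with $\sup_PE_PT\le C$.

A *transcript* $\tau$ lists the runs addressed, the commands, and the responses. Let $\tau_i$ be the history of run $i$ within $\tau$. Conditioning on the private randomization shows that the probability of stopping with transcript $\tau$ has the form

$$s(\tau)\prod_iP(\tau_i), \tag{2.1}$$

where $s$ does not depend on the model. Given the transcript, neither the law of the next decision nor that of the output depends on the model.

REMARK 2.1. Closedness in (A1) is only a convention. If a convex class satisfies (A2), so does its closure. The expected cost and the MSE of an algorithm are sums of nonnegative continuous functions of $P$, and hence are lower semicontinuous. Taking the closure therefore does not change $R(C)$.

An algorithm is *finite* if it has finitely many possible transcripts and outputs. A *single-run estimator* is a finite algorithm that opens at most one run. We use the same symbol for such an estimator and its output. Its mean, second moment, and expected cost are continuous affine functions of $P$. A random choice between two single-run estimators is again a single-run estimator.

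The *information rate* between two models is

$$I(P,Q)=\sup_\chi\frac{(E_P\chi-E_Q\chi)^2}{(E_P\chi^2+E_Q\chi^2)\,\min\{E_PT,E_QT\}}, \tag{2.2}$$

where $\chi$ ranges over real-valued single-run estimators and $0/0=0$. This is the best squared signal-to-noise ratio per unit of time. The *modulus* of the problem is

$$\omega(C)=\sup\{\|\theta_P-\theta_Q\|:\ P,Q\in\mathcal P,\ C\,I(P,Q)\le1\}. \tag{2.3}$$

PROPOSITION 2.1. *Assume* (A1). *Then $I(P,Q)\le2$ for all $P,Q$. If $C\,I(P,Q)>1$, then*

$$\|\theta_P-\theta_Q\|\le4\,\omega(C)\sqrt{C\,I(P,Q)}. \tag{2.4}$$

*Consequently,*

$$\omega(C)\le\omega(C_0)\le4\sqrt{C/C_0}\;\omega(C)\qquad(0<C_0\le C). \tag{2.5}$$

*These statements hold with any bounded functional of $P$ in place of $\theta_P$.*

In particular, $\omega(1/2)$ is the diameter of the set of roots. Unless all the roots coincide, $\omega(C)$ is positive and decreases no faster than $C^{-1/2}$.

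## 3. A Lower Bound on the MSE of an Arbitrary Algorithm

Definition (2.2) refers to one run. It nevertheless limits algorithms whose runs interact in any way, because such an algorithm can be linearized at any model without loss of efficiency.

LEMMA 3.1. *Let a finite algorithm with output $Z$ satisfy $E_PT\le C$. There is a single-run estimator $\phi$ whose expected cost under $P$ is at most $1$, such that*

$$E_P\|\phi\|^2\le C\,E_P\|Z-E_PZ\|^2,\qquad E_Q\phi=\frac{d}{dt}E_{P+t(Q-P)}Z\,\Big|_{t=0}$$

*for every law $Q$ that vanishes wherever $P$ does.*

Integrating this identity along a segment of models gives the left side of (1.3).

THEOREM 3.2. *Under* (A1), *for any map $P\mapsto\theta_P\in G$ and any $C>0$, one has $R(C)\ge\omega(C)^2/24$.*

## 4. Optimality of Stochastic Approximation

### 4.1. One run per iteration

Define

$$\varepsilon_n=16\,r\Lambda^2\max_{1\le k\le n}\sqrt{k/n}\;\omega(k).$$

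Then $n\varepsilon_n^2$ is nondecreasing and, by (2.5),

$$16\,r\Lambda^2\omega(n)\le\varepsilon_n\le64\,r\Lambda^2\omega(n). \tag{4.1}$$

THEOREM 4.1. *Assume* (A1) *and* (A2), *and suppose that the roots $\theta_P$ are not all equal. For every $n\ge2$ and $\theta\in\mathbb R^r$, there is a single-run estimator $\psi=\psi(\theta,n)$ such that, for all $P\in\mathcal P$,*

$$E_P\Big\|\theta-\frac{\psi}{n}-\theta_P\Big\|^2+\frac{\varepsilon_n^2}{n}E_PT\ \le\ \Big(1-\frac2n\Big)\|\theta-\theta_P\|^2+\frac{3\varepsilon_n^2}{n}. \tag{4.2}$$

*Start* (1.1) *at any $\theta_2$, take $a_n=1/n$, and compute $\psi_n=\psi(\theta_n,n)$ from a fresh run. Then, for all $P\in\mathcal P$ and $n\ge2$,*

$$E_P[C_n]\le3n,\qquad E_P\|\theta_{n+1}-\theta_P\|^2\le3\varepsilon_n^2. \tag{4.3}$$

*These bounds remain true if the run at iteration $n$ follows a model $P_n\in\mathcal P$ that depends on the past, provided that all the $P_n$ have the same root.*

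COROLLARY 4.2. *Under* (A1) *and* (A2), *the inequalities* (1.3) *hold for all $C\ge1$, with $K=10^6$. If the roots are not all equal and $C\ge6$, the upper bound is achieved by stopping the recursion of Theorem* 4.1 *after iteration $\lfloor C/3\rfloor$.*

*Proof.* The lower bound is Theorem 3.2, and the case of a common root is trivial. For $C\ge6$ and $n=\lfloor C/3\rfloor$, we have $C/n\le9/2$, so (2.5) gives $\omega(n)^2\le72\,\omega(C)^2$. Now use (4.1) and (4.3). For $C<6$, output the root of any fixed model. Its squared error is at most $\omega(1/2)^2\le192\,\omega(C)^2$. □

REMARK 4.1. For fixed $r$ and $\Lambda$, storing runs, revisiting them, or letting them interact cannot improve the order of the worst-case MSE. The last statement of Theorem 4.1 shows that dependence on the past, for example through the initial state of a run, cannot worsen that order, as long as the conditional models stay in $\mathcal P$ and keep the same root.

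REMARK 4.2. The vector $\psi(\theta,n)$ is a search direction, in the spirit of the pseudogradients of Polyak and Tsypkin [17]. Its mean need not be close to $h_P(\theta)$. It may use parameter values other than $\theta$, and it may skip the simulation with positive probability. Since (4.2) holds at every $\theta$, the recursion does not rely on information hidden in the digits of its iterate.

### 4.2. Gradient estimators, growing budgets, and the boundary

We now ask whether the optimal rate can be reached within the bias and variance framework of (1.2). Replace (A2) by the following assumption, which does not require a root in $G$.

**(A3)** The set $G$ is convex with nonempty interior. For all $P\in\mathcal P$ and $\theta,\tilde\theta\in G$,

$$(\theta-\tilde\theta)'\big(h_P(\theta)-h_P(\tilde\theta)\big)\ge\lambda\|\theta-\tilde\theta\|^2,\qquad \|h_P(\theta)-h_P(\tilde\theta)\|\le L\|\theta-\tilde\theta\|.$$

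For a known vector $v$, let $\theta_{P,v}$ be the unique point of $G$ satisfying

$$(h_P(\theta_{P,v})-v)'(\theta-\theta_{P,v})\ge0\qquad(\theta\in G).$$

If $h_P$ is the gradient of $\alpha_P$, this point minimizes $\alpha_P(\theta)-v'\theta$ over $G$. Define the minimax MSE and the modulus of $\theta_{P,v}$ as in Section 2, and let $R_+(C)$ and $\omega_+(C)$ be their suprema over $v\in\mathbb R^r$. Write $\pi_G$ for the projection onto $G$.

THEOREM 4.3. *Assume* (A1) *and* (A3).

(a) *There is a constant $K_1$, depending only on $r,L,M$, and $G$, with the following property. For every $k\ge1$ and $\theta\in G$, some single-run estimator $\hat h=\hat h(\theta,k)$ satisfies, for all $P\in\mathcal P$,*

$$\|E_P\hat h-h_P(\theta)\|\le K_1\omega_+(k),\qquad E_P\|\hat h-E_P\hat h\|^2\le K_1^2\,k\,\omega_+(k)^2,\qquad E_PT\le3.$$

(b) *Let $k_0\ge1$ and $k_n=k_0+N_1+\dots+N_n$, where the positive integers $N_n$ satisfy $N_n\le k_n/(4\Lambda^2)$. Let $\theta_1=\theta_{Q,v}$ for any fixed $Q\in\mathcal P$, and set*

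$$\theta_{n+1}=\pi_G\Big(\theta_n-\frac{4N_n}{\lambda k_n}(\psi_n-v)\Big),$$

*where $\psi_n$ is the average of $N_n$ independent copies of $\hat h(\theta_n,k_n)$. Then, for all $P$, $v$, and $n\ge1$,*

$$E_P[C_n]\le3k_n,\qquad E_P\|\theta_{n+1}-\theta_{P,v}\|^2\le K_2\,R_+(3k_n),$$

*where $K_2$ depends only on $K_1$, $\lambda$, and $k_0$.*

REMARK 4.3. Suppose that $R_+(C)=\Theta(C^{-\eta})$. For any $p\ge0$, we may take $N_n=\lceil n^p\rceil$ if $k_0$ is large enough. The bias and variance of $\psi_n$ then satisfy the bounds preceding (1.2) with

$$2\beta=1+\delta=\eta\,(p+1).$$

Thus, in this setting, formula (1.2) reaches the exponent of the best algorithm of any kind. The freedom in the choice of $p$, observed in [14] for particular estimators, holds for every such class.

## 5. Specific Setups and Examples

The following calculations illustrate the use of (1.3). Details are in Appendix 2.

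In Examples 5.1–5.3, take $r=1$ and $G=[-1/2,1/2]$, and let the simulator accept rational $\theta\in[-1,1]$. The function $h$ is the derivative of a twice continuously differentiable $\alpha$ whose second derivative lies in $[1,3]$, and $h(-1/2)\le0\le h(1/2)$. The letter $A$ denotes a sufficiently large constant. Each class is defined by bounds that are preserved under mixing, and we take its closure.

### 5.1. Finite-horizon models

EXAMPLE 5.1. In Example 1.1, fix $s\in\{2,3\}$ and $\zeta\in[0,2]$. Assume that

$$|\alpha^{(s)}|\le A,\qquad EX(\theta)^2\le A,\qquad E\big(X(\theta)-X(\tilde\theta)\big)^2\le A|\theta-\tilde\theta|^\zeta.$$

Then $R(C)=\Theta(C^{-\eta})$ with $\eta=2(s-1)/(2s-\zeta)$. The values $\zeta=0,1,2$ give the six finite-difference exponents in Table 5.1 of [14]. Lower bounds of this type are known for independent evaluations [5, 16] and for coupled pairs [3]. The present bound allows unlimited adaptive reuse of every sample path. □

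### 5.2. Truncated horizons and random run lengths

EXAMPLE 5.2. In Example 1.2, suppose that the $t$th command of a run at $\theta$ returns $Y_t$, where

$$|EY_t-h(\theta)|\le At^{-b},\qquad EY_t^2\le At^g,$$

with $b>0$ and $g\ge0$. Then $\eta=2b/(2b+1+g)$. For $b=1$, the choices $g=1$ and $g=0$ give the exponents $1/2$ and $2/3$ found in [14] for the likelihood ratio estimator without and with a control variate. Improving on these exponents requires information beyond the two bounds above. □

EXAMPLE 5.3. In Example 1.3, suppose that a run at $\theta$ ends after $S\ge1$ commands and then returns $Y$, where

$$EY=h(\theta),\qquad |Y|\le AS^a,\qquad ES^q\le A,$$

with $0\le a<q$. Then $\eta=\min\{1,\,2(q-a)/\max(q,1)\}$. For bounded outputs, a moment of order $1/2$ on the run length already gives the canonical rate. □

TABLE 5.1. *Exponents for which $R(C)=\Theta(C^{-\eta})$.*

| model | $\eta$ |
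|---|---|
| function values, $\zeta=0$ | $1/2$ for $s=2$; $2/3$ for $s=3$ |
| function values, $\zeta=1$ | $2/3$ for $s=2$; $4/5$ for $s=3$ |
| function values, $\zeta=2$ | $1$ |
| truncated horizon | $2b/(2b+1+g)$ |
| random run length | $\min\{1,\,2(q-a)/\max(q,1)\}$ |

### 5.3. Dependence on the dimension

EXAMPLE 5.4. Let $G$ be the ball of radius $1/2$ about the origin in $\mathbb R^r$, and let $h(\theta)=\theta-\vartheta$ with $\vartheta\in G$ unknown. The first command of a run is a rational vector $u$ with $\|u\|\le1$. The response is a sign $y=\pm1$ with mean $u'\vartheta$. Later commands receive a fixed response.

Here $\Lambda=1$, and $R(C)\ge r^2\omega(C)^2/32$ for $C\ge r^2$. The power of $r$ in (1.3) therefore cannot be reduced. □

## 6. Further Remarks and Conclusion

### 6.1. Computing the estimators

The proofs of Theorems 4.1 and 4.3 are existence proofs. On a given finite set of histories, (4.2) is a convex feasibility problem in the weights $s(x)$ and the products $s(x)\psi(x)$, with one constraint for each model. We make no claim that it can be solved efficiently. Neither solving it nor evaluating the resulting rule is charged to the budget. The numerical constants and the power of $\Lambda$ have not been optimized.

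### 6.2. Scope of the assumptions

Moment, bias, and smoothness bounds typically define convex classes. A parametric form, or ergodicity of each run, typically does not survive mixing. For such a class, our results describe its closed convex hull, provided that (A2) holds there, and the original class may be easier.

Assumption (A2) is uniform over $G$ and $\mathcal P$, so it is stronger than a condition on the Hessian at the optimum. Optima on the boundary with nonzero gradient are covered only by Theorem 4.3, where the worst case includes the linear cost.

### 6.3. Conclusion

Under (A1) and (A2), the best convergence rate that a computing budget can buy is determined by pairs of models and single runs, and SA attains it. On these classes, the search for a faster rate can be confined to the design of the estimator used in one iteration. Extending the result to degenerate optima, and adapting to an unknown class, are left open.

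## Appendix 1: Proofs of the Theorems

**Proof of Proposition 2.1.** For a single-run estimator, neither $p=\Pr(T\ge1)$ nor $E[\chi;T=0]$ depends on the model. By the Cauchy–Schwarz inequality,

$$(E_P\chi-E_Q\chi)^2\le2p\,(E_P\chi^2+E_Q\chi^2).$$

Since $p\le\min\{E_PT,E_QT\}$, we get $I\le2$.

Write $I=I(P,Q)$ and $P_t=(1-t)P+tQ$. Let $0\le t<u\le1/2$. Then

$$E_{P_t}\chi^2+E_{P_u}\chi^2\ge(t+u)(E_P\chi^2+E_Q\chi^2),$$

and the expected cost under any $P_t$ is at least $\min\{E_PT,E_QT\}$. Hence

$$I(P_t,P_u)\le\frac{(u-t)^2}{t+u}\,I\le2(\sqrt u-\sqrt t)^2I.$$

Suppose that $CI>1$, and let $k=\lceil\sqrt{CI}\,\rceil\le2\sqrt{CI}$. The points $i^2/(2k^2)$, $0\le i\le k$, and their reflections about $1/2$ divide $[0,1]$ into $2k$ intervals. The models at the two ends of each interval have information rate at most $I/k^2\le1/C$. The triangle inequality gives $\|\theta_P-\theta_Q\|\le2k\,\omega(C)$, which proves (2.4).

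The first inequality in (2.5) is immediate. For the second, take a pair with $C_0I\le1$, and use (2.3) if $CI\le1$ and (2.4) otherwise. □

**Proof of Lemma 3.1.** We may replace $Z$ by its conditional mean given the final transcript. Under $P$, consider the martingale of conditional expectations of $Z$, updated after each decision of the algorithm and after each response. Let $S_i$ be the sum of its increments at the responses of run $i$. The run being addressed is known before it responds, so orthogonality of the increments gives

$$\sum_iE_P\|S_i\|^2\le E_P\|Z-E_PZ\|^2. \tag{A.1}$$

Let $E^{(i)}$ denote expectation when run $i$ follows $Q$ and the other runs follow $P$. Every transcript that is possible under $E^{(i)}$ is possible under $P$, so the increments are still defined. Those not included in $S_i$ still have conditional mean zero. Therefore $E^{(i)}S_i=E^{(i)}Z-E_PZ$. Applying the product rule to (2.1), we obtain

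$$\sum_iE^{(i)}S_i=\frac{d}{dt}E_{P+t(Q-P)}Z\,\Big|_{t=0}. \tag{A.2}$$

Let $p_i$ be the probability that run $i$ is opened. It does not depend on the law of that run, and $\sum_ip_i\le E_PT\le C$. Define $\phi$ as follows.

1. Choose $i$ with probability $p_i/C$. With the remaining probability, return $0$.
2. Using private randomization, generate the transcript up to the opening of run $i$ from its law under $P$, conditional on that run being opened.
3. Continue the algorithm, using the one real run as run $i$ and generating all other responses privately from $P$.
4. Return $CS_i$. If a response of $P$-probability zero occurs, stop and return $0$.

Then $E_Q\phi=\sum_iE^{(i)}S_i$ and $E_P\|\phi\|^2=C\sum_iE_P\|S_i\|^2$. Under $P$, the expected number of real commands is $1/C$ times the expected cost of the original algorithm. The lemma follows from (A.1) and (A.2). □

**Proof of Theorem 3.2.** Fix $\delta>\sqrt{R(C)}$. We first obtain a finite algorithm with expected cost at most $C$ and MSE at most $\delta^2$ throughout $\mathcal P$.

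Take an admissible algorithm with worst-case MSE below $\delta^2$, and project its output onto the convex hull of $G$. Enumerate the commands. Interrupt the algorithm, with a fixed output in $G$, if it is about to send more than $j$ commands or to use one outside the first $j$. By (2.1), the probability of no interruption is continuous in $P$, and it increases to $1$ as $j\to\infty$. Dini's theorem makes this convergence uniform on $\mathcal P$. Since the loss is bounded, the MSE is at most $\delta^2$ for large $j$. Replacing the output by its conditional mean given the transcript makes the algorithm finite.

Now let $C\,I(P,Q)\le1$. Put $P_t=(1-t)P+tQ$ and $m(t)=E_{P_t}Z$, which is a polynomial in $t$. For $0<t<1$, apply Lemma 3.1 at $P_t$. It gives $\phi$ with $E_Q\phi=(1-t)\dot m(t)$ and $E_P\phi=-t\,\dot m(t)$. Apply (2.2) to the component of $\phi$ in the direction of $\dot m(t)$:

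$$\|\dot m(t)\|^2\le I(P,Q)\,\frac{E_{P_t}\|\phi\|^2}{\min\{t,1-t\}}\,E_{P_t}T\le\frac{\delta^2}{\min\{t,1-t\}},$$

where $T$ is the cost of $\phi$. Integration gives $\|m(1)-m(0)\|\le2\sqrt2\,\delta$. The bias at each endpoint is at most $\delta$, so $\|\theta_P-\theta_Q\|\le(2+2\sqrt2)\delta$. Since $(2+2\sqrt2)^2<24$, the theorem follows. □

The upper bounds rest on four lemmas. The first two are standard; the first is a form of the minimax theorem (compare [8]).

LEMMA A.1. *Let $\mathcal F$ be a convex set of continuous real functions on a compact Hausdorff space. Suppose that, for every Radon probability measure $\nu$, some $f\in\mathcal F$ has $\int f\,d\nu<0$. Then some $f\in\mathcal F$ is negative everywhere.*

*Proof.* Otherwise, the Hahn–Banach theorem separates $\mathcal F$ from the open convex cone of strictly negative functions. The separating functional is nonzero, positive, and nonnegative on $\mathcal F$. By the Riesz representation theorem, it is a multiple of a Radon probability measure. This contradicts the hypothesis. □

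LEMMA A.2. *For any Radon probability measure $\nu$ on $\mathcal P$, the model $\int P\,d\nu$, defined coordinatewise, belongs to $\mathcal P$.*

*Proof.* Otherwise, a linear function of finitely many coordinates would strictly separate it from the compact convex set $\mathcal P$. Integrating that function against $\nu$ gives a contradiction. □

LEMMA A.3. *Let $\chi$ be a real single-run estimator, and let $B$ be a model with $c=E_BT>0$. There is a single-run estimator $\tilde\chi$ with expected cost $1$ under $B$, such that $E_B\tilde\chi=0$, $E_B\tilde\chi^2\le c\,E_B\chi^2$, and $E_P\tilde\chi-E_P\chi$ does not depend on $P$.*

*Proof.* Let $p=\Pr(T\ge1)\le c$. With probability $p/c$, run $\chi$ conditionally on $T\ge1$ and multiply its output by $c$. Otherwise, return $0$. The mean under any $P$ is $E_P[\chi;T\ge1]$. Under $B$, the expected cost is $1$ and the second moment is $c\,E_B[\chi^2;T\ge1]$. Finally, subtract the mean under $B$. □

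The next lemma is the only place where the inequalities in (A2) are used quantitatively. It turns any distribution over models with dispersed roots into a single pair with separated roots.

LEMMA A.4. *Assume* (A1) *and* (A2). *For a Radon probability measure $\nu$ on $\mathcal P$, put*

$$\bar P=\int P\,d\nu,\qquad \bar\theta=\int\theta_P\,d\nu,\qquad z_P=\bar\theta-\theta_P,\qquad \sigma^2=\int\|z_P\|^2d\nu.$$

*If $\sigma>0$, there are $B,Q\in\mathcal P$, a coordinate $j$, and a number $0<m\le3\Lambda\sigma$ such that*

$$Q-B=\frac1m\int z_{P,j}\,P\,d\nu,\qquad \|\theta_Q-\theta_B\|\ge\frac{\sigma^2}{2r\Lambda m}.$$

*Moreover, $B(x)\ge\frac23\bar P(x)$ and $Q(x)\ge\frac23\bar P(x)$ for every history $x$.*

*Proof.* Dividing all the $h_P$ by $\lambda$, we may take $\lambda=1$ and $L=\Lambda$. Let $a=2\Lambda\sigma$ and $m=a+\int\|z_P\|\,d\nu\le3\Lambda\sigma$. Define

$$B=\frac1m\int(a+\|z_P\|)\,P\,d\nu,\qquad Q_j=\frac1m\int(a+\|z_P\|+z_{P,j})\,P\,d\nu.$$

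Since $\int z_P\,d\nu=0$, each of these weights integrates to $1$. Each is also at least $a/m\ge2/3$. Thus $B$ and $Q_j$ belong to $\mathcal P$ and dominate $\frac23\bar P$.

Put $y=\theta_B$ and

$$\rho^2=\int\|y-\theta_P\|^2d\nu=\sigma^2+\|y-\bar\theta\|^2.$$

The equation $h_B(y)=0$ reads $a\int h_P(y)\,d\nu=-\int\|z_P\|\,h_P(y)\,d\nu$. By (A2) and the Cauchy–Schwarz inequality,

$$\Big\|\int h_P(y)\,d\nu\Big\|\le\frac{\Lambda\sigma\rho}{a}=\frac\rho2.$$

Write $z_P=(y-\theta_P)+(\bar\theta-y)$ and use (A2) again:

$$\int z_P'\,h_P(y)\,d\nu\ \ge\ \rho^2-\|\bar\theta-y\|\,\frac\rho2\ \ge\ \frac{\rho^2}2\ \ge\ \frac{\sigma^2}2.$$

Because $h_B(y)=0$, the left side equals $m\sum_j[h_{Q_j}(y)]_j$. Hence $\|h_{Q_j}(y)\|\ge\sigma^2/(2rm)$ for some $j$. Finally, $\|h_{Q_j}(y)\|\le\Lambda\|y-\theta_{Q_j}\|$. Take $Q=Q_j$. □

**Proof of Theorem 4.1.** We first prove (4.2), and then sum it over the iterations.

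*Step 1.* Fix $\theta$ and $n\ge2$, and write $\varepsilon=\varepsilon_n>0$. For an $\mathbb R^r$-valued single-run estimator $\psi$, let

$$f_\psi(P)=-2(\theta-\theta_P)'E_P\psi+\frac1nE_P\|\psi\|^2+\varepsilon^2E_PT+2\|\theta-\theta_P\|^2-3\varepsilon^2.$$

Inequality (4.2) says that $f_\psi\le0$. The functions $f_\psi$ are continuous, and they form a convex set because we may randomize between estimators. By Lemma A.1, it suffices to find, for each $\nu$, an estimator with $\int f_\psi\,d\nu<0$.

Use the notation of Lemma A.4. Take $\psi=n(\theta-\bar\theta)+\phi$, where $E_{\bar P}\phi=0$. Expanding gives

$$\int f_\psi\,d\nu=(2-n)\|\theta-\bar\theta\|^2-2\int z_P'E_P\phi\,d\nu+\frac1nE_{\bar P}\|\phi\|^2+\varepsilon^2E_{\bar P}T+2\sigma^2-3\varepsilon^2. \tag{A.3}$$

The first term is nonpositive. If $\sigma\le\varepsilon$, take $\phi=0$, at no cost. Then (A.3) is negative.

Suppose that $\sigma>\varepsilon$. Let $w=\varepsilon/(16r\Lambda^2)$, so that $w\ge\omega(n)$. The pair given by Lemma A.4 satisfies

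$$\|\theta_Q-\theta_B\|\ge\frac{\sigma}{6r\Lambda^2}>w.$$

Thus $nI(B,Q)>1$, and (2.4) yields

$$m^2nI(B,Q)\ \ge\ \frac{m^2\|\theta_Q-\theta_B\|^2}{16w^2}\ \ge\ \frac{\sigma^4}{64r^2\Lambda^2w^2}\ \ge\ 4\sigma^2.$$

Choose $\chi$ for which the ratio in (2.2) is at least $\frac9{10}I(B,Q)$, and put

$$\gamma=\int z_{P,j}\,E_P\chi\,d\nu=m\,(E_Q\chi-E_B\chi)\ne0.$$

Since $B$ and $Q$ dominate $\frac23\bar P$, the denominator in (2.2) is at least $\frac89E_{\bar P}\chi^2\,E_{\bar P}T$. It follows that

$$n\gamma^2\ge3\sigma^2\,E_{\bar P}\chi^2\,E_{\bar P}T.$$

Apply Lemma A.3 at $\bar P$. This leaves $\gamma$ unchanged, because $\int z_{P,j}\,d\nu=0$. Under $\bar P$, the resulting $\tilde\chi$ has mean $0$, expected cost $1$, and second moment at most $n\gamma^2/(3\sigma^2)$. Let $\phi$ be $3\sigma^2\tilde\chi/\gamma$ times the $j$th unit vector. Then (A.3) is at most

$$-6\sigma^2+3\sigma^2+\varepsilon^2+2\sigma^2-3\varepsilon^2<0.$$

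This proves (4.2).

*Step 2.* Each $\theta_n$ takes finitely many values, so no question of measurable selection arises. Put $e_n=E_P\|\theta_n-\theta_P\|^2$. Apply (4.2) conditionally on the past and multiply by $n/\varepsilon_n^2$:

$$\frac{n\,e_{n+1}}{\varepsilon_n^2}+E_PT_n\le\frac{(n-2)\,e_n}{\varepsilon_n^2}+3.$$

For $n=2$, the first term on the right vanishes. For $n\ge3$, monotonicity of $n\varepsilon_n^2$ gives

$$\frac{n-2}{\varepsilon_n^2}=\frac{n(n-2)}{n\varepsilon_n^2}\le\frac{n-1}{\varepsilon_{n-1}^2}.$$

Summing over the iterations, we obtain

$$\frac{n\,e_{n+1}}{\varepsilon_n^2}+E_P[C_n]\le3(n-1),$$

which gives both bounds in (4.3). The argument uses only that the conditional model at each iteration belongs to $\mathcal P$ and has root $\theta_P$. The last assertion follows. □

**Proof of Theorem 4.3.** There are three steps.

*Step 1: the modulus of the gradient.* Let $D$ be the diameter of $G$, and let $G$ contain a ball with center $\theta_0$ and radius $\rho>0$. Suppose that $kI(P,Q)\le1$, and write $u=\omega_+(k)$.

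First let $\theta\in G$ be at distance more than $u$ from the boundary, and take $v=h_P(\theta)$. Then $\theta_{P,v}=\theta$. The point $\theta_{Q,v}$ is within $u$ of $\theta$, so it is interior and $h_Q(\theta_{Q,v})=v$. Hence $\|h_Q(\theta)-h_P(\theta)\|\le Lu$.

Now let $\theta\in G$ be arbitrary. If $u<\rho$ and $u/\rho<t\le1$, the point $(1-t)\theta+t\theta_0$ is at distance more than $u$ from the boundary and within $tD$ of $\theta$. Letting $t\downarrow u/\rho$, the Lipschitz condition gives the bound $Lu+2LDu/\rho$. If $u\ge\rho$, use the bound $2M$. In both cases,

$$\|h_Q(\theta)-h_P(\theta)\|\le w,\qquad\text{where } w=\frac{\max\{3LD,\,2M\}}{\rho}\,\omega_+(k). \tag{A.4}$$

*Step 2: the estimator.* If $w=0$, Proposition 2.1 shows that $h_P(\theta)$ is the same for all $P$, and a constant estimator suffices. Let $w>0$. Fix a coordinate $\mu_P$ of $h_P(\theta)$. For a real single-run estimator $\chi$, put $b_P=\mu_P-E_P\chi$ and

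$$f_\chi(P,Q)=b_P-b_Q+(E_P+E_Q)\Big[\frac{\chi^2}{40kw}+\frac{wT}2\Big]-3w.$$

These functions are continuous and affine on $\mathcal P\times\mathcal P$, and they form a convex set. By Lemma A.2, the hypothesis of Lemma A.1 need only be checked at single pairs $(P,Q)$.

Let $\Delta=\mu_P-\mu_Q$. If $\Delta\le2w$, take $\chi=0$. Otherwise, consider the models $(3P+Q)/4$ and $(P+3Q)/4$. Their values of $\mu$ differ by $\Delta/2>w$. By (A.4) and (2.4), their information rate is at least $\Delta^2/(64kw^2)$. With $B=(P+Q)/2$, the ratio in (2.2) for these two models is at most

$$\frac{(E_P\chi-E_Q\chi)^2}{4\,E_B\chi^2\,E_BT}.$$

Choose a nearly optimal $\chi$, rescale it, and apply Lemma A.3. This gives an estimator with

$$E_P\chi-E_Q\chi=\Delta,\qquad E_BT=1,\qquad E_B\chi^2\le20kw^2.$$

For this estimator, $f_\chi(P,Q)\le-w$.

Lemma A.1 now provides one $\chi$ with $f_\chi<0$ everywhere. Taking $P=Q$ shows that $E_P\chi^2\le60kw^2$ and $E_PT\le3$. Also, $b_P-b_Q\le3w$ for all $P$ and $Q$, so there is a constant $c$ with $|b_P-c|\le3w/2$ for all $P$.

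Let $\chi_j$ and $c_j$ be obtained in this way for coordinate $j$. Choose $J$ uniformly in $\{1,\dots,r\}$, and form $\hat h$ by adding $r\chi_J$ to the $J$th coordinate of $(c_1,\dots,c_r)'$. Its bias is at most $3\sqrt r\,w/2$, its variance is at most $60r^2kw^2$, and its expected cost is at most $3$. This proves (a).

*Step 3: the recursion.* Write $\theta^*=\theta_{P,v}$ and $a=4N_n/(\lambda k_n)\le\lambda/L^2$. We have $\theta^*=\pi_G(\theta^*-a(h_P(\theta^*)-v))$, and $\pi_G$ is nonexpansive. Since $1-2a\lambda+a^2L^2\le(1-a\lambda/2)^2$, assumption (A3) gives

$$\big\|\theta_n-\theta^*-a\big(h_P(\theta_n)-h_P(\theta^*)\big)\big\|\le(1-a\lambda/2)\,\|\theta_n-\theta^*\|.$$

Let $e_n=E_P\|\theta_n-\theta^*\|^2$ and $\beta_n=K_1\omega_+(k_n)$. Separate the conditional mean of $\psi_n$ from its fluctuation, and use convexity of the square:

$$e_{n+1}\le\Big(1-\frac{a\lambda}2\Big)e_n+\frac{2a\beta_n^2}{\lambda}+\frac{a^2k_n\beta_n^2}{N_n}\le\frac{k_{n-1}^2}{k_n^2}\,e_n+\frac{24N_n\beta_n^2}{\lambda^2k_n}.$$

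The function $\omega_+$ inherits (2.5), so $k_i\beta_i^2\le16k_n\beta_n^2$ for $i\le n$. Multiplying by $k_n^2$ and summing gives

$$e_{n+1}\le\frac{k_0^2}{k_n^2}\,e_1+\frac{384\,\beta_n^2}{\lambda^2}.$$

Furthermore, $e_1\le\omega_+(1/2)^2\le32k_n\omega_+(k_n)^2$. Hence

$$e_{n+1}\le\big(32k_0+384K_1^2/\lambda^2\big)\,\omega_+(k_n)^2.$$

By (2.5) and Theorem 3.2, $\omega_+(k_n)^2\le48\cdot24\,R_+(3k_n)$. The cost bound follows from (a). □

## Appendix 2: Details for the Specific Setups

By Corollary 4.2, it suffices in Examples 5.1–5.3 to find the order of $\omega$. We use two observations.

**Upper bounds.** Suppose that, at every rational $\theta\in G$, some single-run estimator of $h(\theta)$ has bias at most $\beta$, second moment at most $V$, and expected cost at most $\bar T$ throughout the class. These bounds pass to the closure. If $CI(P,Q)\le1$, then (2.2) gives

$$|h_P(\theta)-h_Q(\theta)|\le2\beta+\sqrt{2V\bar T/C}.$$

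Let $\theta\to\theta_P$ and use $\lambda=1$. This gives

$$\omega(C)\le2\beta+\sqrt{2V\bar T/C}. \tag{A.5}$$

The real outputs used below have uniformly bounded second moments. Clipping and rounding them on a sufficiently wide and fine grid therefore does not affect the orders.

**Lower bounds.** Let $P$ and $Q$ differ only in the law of a sign $\xi$, which is independent of the other randomness in a run. Let $\xi$ have mean $0$ under $P$ and mean $m$ under $Q$. Let $F$ be the event that an estimator reaches a response whose definition involves $\xi$. The event $F$ is independent of $\xi$, and so is the output outside $F$. Thus $E_Q\chi-E_P\chi=m\,E_P[\xi\chi;F]$, and the Cauchy–Schwarz inequality gives

$$I(P,Q)\le m^2\,\sup_\chi\frac{\Pr(F)}{\min\{E_PT,E_QT\}}. \tag{A.6}$$

**Finite-horizon models (Example 5.1).** A central difference of rational half-width $c\le1/2$ has bias $O(c^{s-1})$, second moment $O(c^{\zeta-2})$, and cost $2$. Taking $c=\Theta(C^{-1/(2s-\zeta)})$ in (A.5) gives the upper bound.

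For the lower bound, let $f$ be smooth and supported in $[-1,1]$, with nonzero derivative at $0$. Let $f$ and its first three derivatives be bounded by $1$. Take

$$X(\theta)=\theta^2+\xi\,c^{\zeta/2}f(\theta/c),\qquad m=c^{s-\zeta/2}.$$

The two mean functions are $\theta^2$ and $\theta^2+c^sf(\theta/c)$. Both models belong to the class, since $c^\zeta\min\{1,t^2/c^2\}\le t^\zeta$ for $t>0$. Their roots differ by at least a constant times $c^{s-1}$, and (A.6) gives $I\le c^{2s-\zeta}$. Take $c=C^{-1/(2s-\zeta)}$.

**Truncated horizons (Example 5.2).** Using $Y_u$ in (A.5) gives

$$\omega(C)=O\big(u^{-b}+\sqrt{u^{1+g}/C}\,\big).$$

For the lower bound, let $Y_t=2\theta$ for $t<u$ and $Y_t=2\theta+u^{g/2}\xi$ for $t\ge u$, with $m=u^{-b-g/2}$. Set $h_P(\theta)=2\theta$ and $h_Q(\theta)=2\theta+u^{-b}$. The event $F$ requires $T\ge u$, so $I\le u^{-2b-g-1}$. Both bounds follow with $u=\lceil C^{1/(2b+1+g)}\rceil$.

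**Random run lengths (Example 5.3).** Put $q_0=\min(q,1)$, $q_1=\max(q,1)$, and $u=\lceil C^{1/q_1}\rceil$.

For the upper bound, use randomized truncation, as in [19]. Allow the $t$th command with overall probability $t^{q_0-1}$ for $t\le u$, and never for $t>u$. Return $YS^{1-q_0}$ if the run ends, and $0$ otherwise. The expected cost is at most $E[S^{q_0}]/q_0$, and the bias is $O(u^{a-q})$. The second moment is at most

$$A^2E[S^{2a+1-q_0};\,S\le u]=O\big(1+u^{2(a-q)+q_1}\big).$$

Thus $\omega(C)=O(C^{-1/2}+u^{a-q})$.

For the lower bound, with probability $u^{-q}$ let $S=u$ and $Y=2\theta+u^a\xi$. Otherwise, let $S=1$ and $Y=2\theta$. Take $m=1$. The roots differ by $u^{a-q}/2$. Under both models,

$$\Pr(F)\le u^{-q}\Pr(T\ge1),\qquad \Pr(F)\le E[T]/u.$$

Hence $I\le u^{-q_1}\le1/C$. The remaining lower bound, of order $C^{-1/2}$, follows from (2.5).

**Dimension (Example 5.4).** Taking $\chi=y$ and optimizing over $u$ gives $I\ge\|\vartheta-\tilde\vartheta\|^2/2$. Hence $\omega(C)^2\le2/C$.

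Let $\delta>\sqrt{R(C)}$. As in the proof of Theorem 3.2, take a finite algorithm with expected cost at most $C$ and MSE at most $\delta^2$. Put $m(\vartheta)=E_\vartheta Z$. The estimator $\phi$ given by Lemma 3.1 at $\vartheta$ satisfies $E_{\tilde\vartheta}\phi=\nabla m(\vartheta)(\tilde\vartheta-\vartheta)$. Differentiate the likelihood of its one informative response and take the trace:

$$\operatorname{div}m(\vartheta)=E_\vartheta\Big[\frac{y\,u'\phi}{1+y\,u'\vartheta};\ T\ge1\Big]\le2\sqrt C\,\delta.$$

On the other hand, $\|m(\vartheta)-\vartheta\|\le\delta$, and the ratio of surface area to volume for $G$ is $2r$. By the divergence theorem, the average of $\operatorname{div}m$ over $G$ is at least $r-2r\delta$. Therefore $\delta\ge r/(2\sqrt C+2r)$. For $C\ge r^2$, this gives

$$R(C)\ge\frac{r^2}{16C}\ge\frac{r^2\omega(C)^2}{32}.$$
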